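# Probabilistic Robustness Beyond Linear Classifiers: The Exact High-Dimensional Risk for Dense Means and Product Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistically robust learning (Robey et al., 2022) asks a classifier to be correct on all but a fraction $\rho$ of the random perturbations of each input. Its cost on Gaussian mixtures was computed for linear classifiers and noise in a Euclidean ball, but the method is used with nonlinear classifiers and noise in a cube. We determine the high-dimensional limit of the optimal risk over *all* measurable classifiers. We assume that $\rho\in(0,1/2)$ is fixed and that the class mean satisfies $\|\mu\|_2\to m$ and $\|\mu\|_\infty\to0$. The noise coordinates are i.i.d. from a fixed centered law with finite variance and a density bounded below on some interval. An explicit additive classifier attains the limit. Whenever the limit is nontrivial, linear classifiers attain it if and only if the noise is Gaussian. For a cube of radius $\epsilon$, the unavoidable loss of margin is of order $\Phi^{-1}(1-\rho)\min(\epsilon,\sqrt\epsilon)$, capped at $m$, and no classifier is asymptotically optimal at two nontrivial levels $\rho$. The lower bound comes from a coupling that converts a reweighting of the noise into a small change of the data, for every classifier at once.

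## 1 Introduction

Gaussian mixtures are the standard model in which the price of robustness can be computed exactly. For worst-case perturbations, the answer is known over all classifiers. With balanced classes, a linear rule is optimal for every symmetric convex perturbation set (Bhagoji et al., 2019). For the Euclidean ball, the same holds with imbalanced classes (Dobriban et al., 2020).

Robey et al. (2022) introduced *probabilistic robustness*, which tolerates errors on a fraction $\rho$ of the perturbations. They found the best *linear* classifier for a Gaussian mixture under uniform noise in a Euclidean ball. Their experiments use neural networks and uniform noise in an $\ell_\infty$ ball. This leaves open how much a nonlinear classifier can gain under that noise, and what no classifier can achieve.

We answer both questions in the high-dimensional limit, with the level $\rho$ and the coordinate noise law held fixed. We consider *dense* means, where the signal is spread over many weak features, as in the examples of Tsipras et al. (2019). In this regime, our contributions are as follows.

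- **Exact optimal risk.** We prove a lower bound for all measurable classifiers and match it with an explicit additive classifier. The result covers smooth product models and coordinatewise perturbations with maximal correlation below one (Theorem 3.2).
- **Suboptimality of linear rules.** For Gaussian mixtures with additive noise satisfying mild conditions, linear classifiers attain a nontrivial optimum only when the noise is Gaussian (Proposition 4.1).
- **The cost of cube noise.** A linear rule loses margin proportional to the radius $\epsilon$. The best rule loses margin of order $\min(\epsilon,\sqrt\epsilon)$ (Proposition 4.2).
- **A trade-off between levels.** Under the same conditions with bounded noise, no classifier is optimal at two nontrivial levels, even with balanced classes (Proposition 4.3).
- **Sample complexity.** Under a Gaussian prior on the mean, we find the exact number of samples per dimension needed to beat a constant classifier (Proposition 4.5).

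## 2 Probabilistically robust classification

Let $y=+1$ with probability $\pi\in(0,1)$ and $y=-1$ otherwise. Let $x$ be an instance and $z$ a random perturbation of $x$. The probabilistically robust risk of a classifier $h$ is

$$
\mathrm{PR}(h;\rho)=\mathbb P_{(x,y)}\Big[\,\mathbb P_{z\mid x}[h(z)\ne y]>\rho\,\Big].
$$

We fix $\rho\in(0,1/2)$ and write $\zeta=\Phi^{-1}(1-\rho)>0$, where $\Phi$ is the standard normal distribution function. Our main example is

$$
x\mid y\sim\mathcal N(y\mu,I_d),\qquad z=x+\delta,\qquad \delta_1,\dots,\delta_d\ \text{i.i.d. with law }\mathfrak r. \tag{2.1}
$$

We measure risk through the Bayes error of two unit-variance Gaussians centered at $\pm a$:

$$
R(a)=\inf_{b\in\mathbb R}\ \big[\pi\Phi(b-a)+(1-\pi)\Phi(-b-a)\big],\qquad a\ge0 .
$$

We call $a$ the *margin*. The function $R$ is continuous and strictly decreasing. Its value $R(0)=\min(\pi,1-\pi)$ is the risk of the best constant classifier, which we call *trivial*. For $a>0$, the infimum is attained at $b=c_\pi/a$, where $c_\pi=\frac12\ln\frac{1-\pi}{\pi}$.

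**Linear classifiers.** For uniform noise in a Euclidean ball, Robey et al. (2022, Proposition 4.1) show that the best linear rule loses margin $v_\rho$, the distance from the center of the ball to a cap of measure $\rho$. For a fixed radius, $v_\rho=O(d^{-1/2})$. Franceschi et al. (2018) estimate the robustness of linear and locally flat classifiers to uniform $\ell_p$ noise. Neither analysis limits what a general classifier can do under cube noise.

**General classifiers.** Bungert et al. (2023) study existence and geometry of minimizers, and Raman et al. (2023) study distribution-free learnability. The closest lower bound that we know is due to Zhang and Sun (2024). For a cube of radius $\epsilon$, they compare probabilistic robustness with adversarial robustness at radius $\epsilon(1-(2\rho)^{1/d})=O(1/d)$. In (2.1), an adversary of that radius costs the Bayes classifier only $O(d^{-1/2})$ in margin. That comparison therefore yields just the nominal Bayes error in the limit. We show that the true cost is a positive constant, and we compute it.

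## 3 The optimal risk over all classifiers

### 3.1 A product model with dense signal

Our argument does not need Gaussian data. Let $(p_t)$ be a family of probability laws on a standard Borel space, and put $p=p_0$. Given $y$, the coordinates $x_i\sim p_{y\mu_i}$ are independent. Each $z_i$ is obtained independently from $x_i$ through a fixed Markov kernel.

Let $X\sim p$, let $Z$ be its perturbation, and let $q$ be the law of $Z$. Write $L^2_0$ for the mean-zero subspace of $L^2$. Define the adjoint pair of operators

$$
T\varphi(x)=\mathbb E[\varphi(Z)\mid X=x],\qquad T^*\psi(z)=\mathbb E[\psi(X)\mid Z=z].
$$

We make three assumptions.

1. **Smoothness.** As $t\to0$, $dp_t/dp=1+ts+o(t)$ in $L^2(p)$, for some $s\in L_0^2(p)$.
2. **Dense signal.** As $d\to\infty$, $\|\mu\|_2\to m\in(0,\infty)$ and $\|\mu\|_\infty\to0$.
3. **Spectral gap.** The squared norm $\kappa$ of $T:L^2_0(q)\to L^2_0(p)$ is less than one. Equivalently, $X$ and $Z$ have maximal correlation less than one.

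In (2.1), Assumption 1 holds with $s(x)=x$. Assumption 3 holds whenever $\mathfrak r$ has a density bounded below by a positive constant on some interval (Lemma B.1).

### 3.2 An ellipsoid of equivalent perturbations

On $L^2_0(p)$, define the bounded positive semidefinite operators

$$
K=TT^*,\qquad L=K(I-K)^{-1}=K+K^2+K^3+\cdots .
$$

**Definition 3.1.** The *perturbation ellipsoid*, the *robust margin* and the *robust information* are

$$
\mathcal E=\{u\in L_0^2(p):\langle u,Lu\rangle\le\zeta^2\},\qquad
M=M(m,\rho)=\min_{u\in\mathcal E}\|ms-u\|,\qquad J=\langle s,Ls\rangle .
$$

Thus $M>0$ if and only if $m^2J>\zeta^2$.

**Theorem 3.2.** *Under Assumptions 1–3, for every fixed $\rho\in(0,1/2)$,*

$$
\lim_{d\to\infty}\ \inf_{h\ \mathrm{measurable}}\mathrm{PR}(h;\rho)=R(M).
$$

*If $m^2J\le\zeta^2$, a constant classifier attains this limit. Otherwise, there is a unique $\lambda>0$ for which $u^\star=m(I+\lambda L)^{-1}s$ satisfies $\langle u^\star,Lu^\star\rangle=\zeta^2$. In that case, $M=\|ms-u^\star\|$, and the limit is attained by*

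$$
h^\star(z)=\operatorname{sign}\Big(\sum_{i=1}^d\frac{\mu_i}{\|\mu\|_2}\,\varphi^\star(z_i)-c_\pi\Big),\qquad
\varphi^\star=\lambda m\,T^*(I-K+\lambda K)^{-1}s . \tag{3.1}
$$

The proof is in Appendix A. We draw three conclusions from the theorem.

First, the random perturbation acts like a worst-case adversary in the function space $L^2_0(p)$. This adversary may move the signal $ms$ by any element of $\mathcal E$.

Second, one scalar nonlinearity applied to every coordinate is enough. Interactions between coordinates give no further gain in the limit.

Third, the threshold for nontrivial robustness is set by $J=\sum_{k\ge1}\langle s,K^ks\rangle$. The first term, $\|T^*s\|^2$, is the Fisher information of a perturbed coordinate, which governs the average-case error. Probabilistic robustness depends on the whole series.

### 3.3 Why no classifier does better

Fix a classifier and let $f(x)=\mathbb P[h(z)=+1\mid x]$. If $f(x)\ge1-\rho$, then by the Neyman–Pearson lemma, a moderate reweighting of the noise cannot push this probability down to $\rho$. For Gaussian noise, exponential reweighting is the same as translating $x$. For cube noise, a reweighted cube is not a translated cube, so the reweighting says nothing directly about $f$ at another input.

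We recover the connection by resampling a vanishing fraction of the coordinates of $x$ from a biased law. If the bias is matched to the reweighting, the two operations have asymptotically the same effect on every classifier. The resampling then carries robustly positive points to points that are not robustly negative, which reduces the problem to ordinary hypothesis testing.

Several ingredients come from earlier work. The Neyman–Pearson step is that of randomized smoothing (Cohen et al., 2019), and the reduction to testing follows Bhagoji et al. (2019). The decay of high-order components under noise is central to Mossel et al. (2010), although we do not use their invariance principle. Information quantities related to $J$ arise in testing from anonymized or shuffled channel outputs (Chen and Wang, 2019; Shvets, 2026), where the test is symmetric in the coordinates. The new step is the coupling in Lemma A.2, which needs no symmetry or regularity of the classifier.

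## 4 Statistical consequences for Gaussian mixtures

Throughout this section, the data follow (2.1) with a dense mean. The law $\mathfrak r$ is *admissible*: it has mean zero, finite variance $\tau^2$, and a density bounded below by a positive constant on some interval. Proofs are in Appendices B and C.

### 4.1 Linear versus nonlinear classifiers

**Proposition 4.1.** *The optimal risk among linear classifiers converges to $R((m-\zeta\tau)_+)$. If $\mathfrak r$ is Gaussian, then $M=(m-\zeta\tau)_+$. For every other admissible law, $J>1/\tau^2$, and*

$$
M>(m-\zeta\tau)_+\quad\text{whenever }M>0 .
$$

The linear risk has the form found by Robey et al., with $\zeta\tau$ in place of $v_\rho$. The proposition shows that this formula can be improved for every non-Gaussian admissible noise. For the cube, we can say by how much.

**Proposition 4.2.** *Let $\mathfrak r$ be uniform on $[-\epsilon,\epsilon]$. There is a universal $c>0$ such that, for all $\epsilon,m>0$ and $\rho\in(0,1/2)$,*

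$$
\big(m-1.3\,\zeta\min(\epsilon,\sqrt\epsilon)\big)_+\ \le\ M\ \le\ \big(m-c\,\zeta\min(\epsilon,\sqrt\epsilon)\big)_+ .
$$

*Moreover, $\epsilon^2J\to3$ as $\epsilon\to0$, and*

$$
\epsilon J\to c_0=\int_{\mathbb R}\frac{\Phi'(t)^2}{1-\Phi(t)}\,dt\approx0.90\qquad\text{as }\epsilon\to\infty .
$$

Linear classifiers have nontrivial limiting risk exactly when $\epsilon<\sqrt3\,m/\zeta$. Over all classifiers, the supremum of such radii is $(c_0+o(1))\,m^2/\zeta^2$ as $m/\zeta\to\infty$. Nonlinearity therefore gives a quadratic improvement in the radius, and no more.

The gap in risk can be nearly total. Fix $\rho$ and take $\epsilon=\sqrt3\,m/\zeta$. The best linear classifier then has trivial limiting risk, while $M\ge m-O(\sqrt m)$, so the optimal limiting risk tends to zero as $m$ grows.

### 4.2 A trade-off between tolerance levels

With Gaussian noise and balanced classes, the single rule $\operatorname{sign}(\mu^\top z)$ is asymptotically optimal at every level with $M>0$. This fails for the cube.

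**Proposition 4.3.** *Let $\mathfrak r$ be admissible with bounded support. Let $0<\rho<\rho'<1/2$ and $M(m,\rho)>0$. There is $c>0$ such that, for all large $d$, every classifier $h$ satisfies*

$$
\mathrm{PR}(h;\rho)\ge R(M(m,\rho))+c\quad\text{or}\quad \mathrm{PR}(h;\rho')\ge R(M(m,\rho'))+c .
$$

Consider a method that does not take $\rho$ as an input, such as ERM, data augmentation or adversarial training. Even with unlimited data, it can be asymptotically optimal for at most one nontrivial level.

**Remark 4.4.** Nominal accuracy is not involved in this trade-off. The squared norm of a clean point is $d(1+o(1))$ in probability, while that of a perturbed point is $d(1+\tau^2+o(1))$. Redefining $h^\star$ on the ball $\{\|z\|_2^2\le d(1+\tau^2/2)\}$ therefore changes $f$ by $o(1)$ in probability, and leaves the limit computed in Appendix A.4 intact.

Using the Bayes rule on this ball gives nominal risk tending to $R(m)$. Using $\operatorname{sign}(f-1/2)$ there shows that $R(M)$ remains the optimal limit if the clean point must also be classified correctly, as in Bungert et al. (2023) and Zhang and Sun (2024).

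### 4.3 Sample complexity

We use the Bayesian model of Schmidt et al. (2018) and Bhagoji et al. (2019). The mean is drawn as $\mu\sim\mathcal N(0,\frac{m^2}{d}I_d)$, and the learner receives $n$ labeled, unperturbed examples.

**Proposition 4.5.** *Let $n/d\to\alpha\in(0,\infty)$, and put $m_\alpha^2=\alpha m^4/(1+\alpha m^2)$. The infimum of $\mathbb E\,\mathrm{PR}(\hat h;\rho)$ over all learning rules converges to $R(M(m_\alpha,\rho))$. If $m^2J>\zeta^2$, this limit is nontrivial exactly when*

$$
\alpha>\frac{\zeta^2}{m^2(m^2J-\zeta^2)} .
$$

The optimal nominal risk in this model tends to $R(m_\alpha)$, which is nontrivial for every $\alpha>0$. Probabilistic robustness thus has a sample-size threshold here that nominal learning does not have.

## 5 Conclusion

For dense signals and coordinatewise noise with a spectral gap, we found the limiting probabilistically robust risk over all classifiers and an additive rule that attains it. For Gaussian mixtures with cube noise, the optimal rule is nonlinear and must be tuned to the tolerance level whenever the optimum is nontrivial.

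Our results hold for fixed $\rho$ as $d\to\infty$. They do not cover means with a few large coordinates, correlated features, or the regime in which $\|\mu\|_2$ and $\ln(1/\rho)$ grow with $d$. It also remains open whether the CVaR objective of Robey et al., run at a suitable level, recovers (3.1).

## A Proofs concerning the optimal risk

Put $w=\mu/\|\mu\|_2$, so that $\|w\|_2=1$ and $\|w\|_\infty\to0$. Let $P=p^{\otimes d}$, let $P_\pm$ be the law of $x$ given $y=\pm1$, and let $S(v)=\sum_iw_iv(x_i)$.

For a classifier $h$, put $H=\mathbb 1[h=+1]$ and $f=T^{\otimes d}H$. Then

$$
\mathrm{PR}(h;\rho)=\pi P_+(f<1-\rho)+(1-\pi)P_-(f>\rho). \tag{A.1}
$$

Constants $C$ do not depend on $d$ or $h$.

### A.1 Product measures near $P$

A sequence of product laws $Q=\bigotimes_iQ_i$ has *direction* $v\in L_0^2(p)$ if

$$
dQ_i/dp=1+w_iv+r_i,\qquad \sum_i\|r_i\|^2\to0 .
$$

By Assumptions 1 and 2, $P_\pm$ have directions $\pm ms$. The next lemma is a standard form of local asymptotic normality (van der Vaart, 1998, Chapters 6–7).

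**Lemma A.1.** *Let $Q,Q'$ have directions $v,v'$.*

*(a) The density $dQ/dP$ is bounded in $L^2(P)$. Hence events of vanishing $P$-probability have vanishing $Q$-probability.*

*(b) $dQ/dP-\exp(S(v)-\|v\|^2/2)\to0$ in $P$-probability.*

*(c) For fixed $v_1,\dots,v_k\in L^2_0(p)$, the vector $(S(v_j))_j$ is asymptotically normal under $Q$, with means $\langle v,v_j\rangle$ and covariances $\langle v_j,v_l\rangle$.*

*(d) $\int\min(\pi\,dQ,(1-\pi)\,dQ')\to R(\|v-v'\|/2)$.*

*Proof.* Under $P$, the variables $Y_i=w_iv(x_i)+r_i(x_i)$ are independent and centered. Part (a) follows from $\prod_i(1+\mathbb EY_i^2)\le\exp(2\|v\|^2+o(1))$ and Cauchy–Schwarz.

Since $\|w\|_\infty\to0$, the summands of $S(v)$ satisfy Lindeberg's condition. Together with $\sum_i\|r_i\|^2\to0$, this gives, in probability,

$$
\sum_iY_i-S(v)\to0,\qquad\sum_iY_i^2\to\|v\|^2,\qquad\max_i|Y_i|\to0 .
$$

Expanding $\sum_i\ln(1+Y_i)$ proves (b).

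The central limit theorem proves (c) for $Q=P$. By (a), the densities are uniformly integrable, so by (b) we may change measure in the Gaussian limit. This proves (c) in general. It also identifies the limit in (d) as the Bayes error of two Gaussians with identity covariance whose means are $\|v-v'\|$ apart. ∎

### A.2 A coupling that works for every classifier

Let $u\in L^2_0(p)$ be bounded and nonzero. Put $\eta_i=|w_i|\,\|u\|_\infty$, and take $d$ large enough that every $\eta_i\le1/2$.

The *$u$-resampling* $x'$ of $x$ is defined independently in each coordinate. With probability $1-\eta_i$, set $x_i'=x_i$. Otherwise, draw $x_i'$ afresh from the law with density $1+\operatorname{sign}(w_i)\,u/\|u\|_\infty$ with respect to $p$. For $u=0$, set $x'=x$.

**Lemma A.2.** *Let $\psi\in L_0^2(p)$ be bounded, and put $u=(I-K)\psi$ and $b=\langle u,Lu\rangle^{1/2}$. Let $x\sim P$, and let $x'$ be its $u$-resampling. If $a,a'\in(0,1)$ satisfy $\Phi^{-1}(a)-\Phi^{-1}(a')>b$, then for every sequence of classifiers,*

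$$
\mathbb P\big[f(x)\ge a,\ f(x')\le a'\big]\to0 .
$$

*Proof.* The case $u=0$ is immediate, so assume $u\neq0$.

**Step 1: reweighting the noise.** Define

$$
D(X,Z)=T^*\psi(Z)-K\psi(X).
$$

This function is bounded and satisfies $\mathbb E[D\mid X]=0$. Moreover, for every $\varphi\in L^2(q)$,

$$
\mathbb ED^2=\langle\psi,(K-K^2)\psi\rangle=b^2,\qquad
\mathbb E[\varphi(Z)D]=\langle T\varphi,\psi-K\psi\rangle=\langle T\varphi,u\rangle . \tag{A.2}
$$

Put

$$
\Lambda=\prod_i\big(1+w_iD(x_i,z_i)\big),\qquad g(x)=\mathbb E[H(z)\Lambda\mid x].
$$

For large $d$, every factor of $\Lambda$ is positive. With $D_i=D(x_i,z_i)$,

$$
\ln\Lambda=\sum_iw_iD_i-\tfrac12\sum_iw_i^2D_i^2+O(\|w\|_\infty).
$$

The conditional variance $b_x^2=\sum_iw_i^2\,\mathbb E[D_i^2\mid x_i]$ tends to $b^2$ in probability. Along any deterministic sequence of points with $b_x\to b$, the conditional law of $\Lambda$ converges to that of $e^{bN-b^2/2}$, where $N\sim\mathcal N(0,1)$. Indeed, the central limit theorem applies to the first sum, and the second sum has conditional mean $b_x^2$ and conditional variance $O(\|w\|_\infty^2)$.

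Let $c=\exp(b\,\Phi^{-1}(a)-b^2/2)$. It follows that, in probability,

$$
\mathbb E[(c-\Lambda)_+\mid x]\ \to\ \mathbb E\big(c-e^{bN-b^2/2}\big)_+=ca-\Phi(\Phi^{-1}(a)-b).
$$

Since $0\le H\le1$, we have $H\Lambda\ge cH-(c-\Lambda)_+$, and so $g(x)\ge cf(x)-\mathbb E[(c-\Lambda)_+\mid x]$. Choose $a''$ with $a'<a''<\Phi(\Phi^{-1}(a)-b)$. Then

$$
\mathbb P[f(x)\ge a,\ g(x)\le a'']\to0 . \tag{A.3}
$$

It now suffices to show that $f(x')-g(x)\to0$ in $L^2$.

**Step 2: reweighting and resampling agree in conditional mean.** Define operators from $L^2(q)$ to $L^2(p)$ by

$$
A_i\varphi=\mathbb E[\varphi(Z)(1+w_iD)\mid X],\qquad
B_i\varphi=(1-\eta_i)T\varphi+\eta_i\,\mathbb E\varphi(Z)+w_i\langle T\varphi,u\rangle .
$$

Then $g=(\bigotimes_iA_i)H$ and $\mathbb E[f(x')\mid x]=(\bigotimes_iB_i)H$.

Both operators fix constants. By (A.2), $A_i\varphi$ and $B_i\varphi$ have the same mean. Write $\ell(\varphi)=\langle T\varphi,u\rangle$. In the decomposition $L^2=\mathbb R\oplus L_0^2$, the operators therefore have the same first row:

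$$
A_i=\begin{pmatrix}1&w_i\ell\\0&A_i^\circ\end{pmatrix},\qquad
B_i=\begin{pmatrix}1&w_i\ell\\0&B_i^\circ\end{pmatrix}.
$$

Both $A_i^\circ$ and $B_i^\circ$ are within $C|w_i|$ of $T|_{L^2_0}$ in operator norm. Fix $\theta\in(0,1)$ with $\theta^2>\sqrt\kappa$. For large $d$, both have norm at most $\theta^2$.

Factor out the common part:

$$
A_i=(1\oplus A_i^\circ/\theta)\,V_i,\qquad B_i=(1\oplus B_i^\circ/\theta)\,V_i,\qquad
V_i=\begin{pmatrix}1&w_i\ell\\0&\theta I\end{pmatrix}.
$$

Let $c_1=\|u\|^2/(1-\theta^2)$. For $t\in\mathbb R$ and $\varphi\in L^2_0(q)$, Cauchy–Schwarz gives

$$
(t+w_i\ell(\varphi))^2\le(1+c_1w_i^2)\big(t^2+(1-\theta^2)\|\varphi\|^2\big).
$$

Hence $\|V_i\|^2\le1+c_1w_i^2$, and $\|\bigotimes_iV_i\|\le e^{c_1/2}$.

The remaining tensor products are block diagonal for the orthogonal Hoeffding decomposition

$$
(\mathbb R\oplus L_0^2)^{\otimes d}=\bigoplus_{U\subseteq[d]}(L^2_0)^{\otimes U}.
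$$

They agree on the block $U=\emptyset$. On a block with $|U|=k\ge1$, replacing one factor at a time gives

$$
\Big\|\bigotimes_{i\in U}\frac{A_i^\circ}{\theta}-\bigotimes_{i\in U}\frac{B_i^\circ}{\theta}\Big\|\le C\,k\,\theta^{k-1}\|w\|_\infty .
$$

The norm of a block diagonal operator is the largest norm of a block. Since $\sup_kk\theta^{k-1}<\infty$ and $\|H\|\le1$,

$$
\big\|g-\mathbb E[f(x')\mid x]\big\|_{L^2(P)}\le C\|w\|_\infty . \tag{A.4}
$$

**Step 3: $f(x')$ concentrates given $x$.** The law of $x'$ is $P'=\bigotimes_ip_i'$, where $dp_i'/dp=1+w_iu\in[\frac12,\frac32]$. Let $x^{(i)}$ be $x'$ with coordinate $i$ reset to $x_i$. The Efron–Stein inequality (Efron and Stein, 1981), applied conditionally on $x$, gives

$$
\mathbb E\operatorname{Var}(f(x')\mid x)\le\sum_i\mathbb E\operatorname{Var}(f(x')\mid x,x'_{-i})\le\sum_i\mathbb E\big(f(x')-f(x^{(i)})\big)^2 .
$$

The $i$th difference vanishes unless coordinate $i$ is resampled. Given that event, $x_i$, $x_i'$ and $x'_{-i}$ are independent. The first two have densities at most $2$ and $4$ with respect to $p_i'$. The $i$th term is therefore at most $16\eta_i\,\mathbb E\operatorname{Var}(f(x')\mid x'_{-i})$. Writing $f_U$ for the Hoeffding components of $f$ under $P'$, we obtain

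$$
\mathbb E\operatorname{Var}(f(x')\mid x)\le C\|w\|_\infty\sum_U|U|\,\|f_U\|_{L^2(P')}^2 . \tag{A.5}
$$

Let $q_i'$ be the law of $Z$ when $X\sim p_i'$. Then $q_i'\le\frac32q$, and for every $\varphi$,

$$
\mathbb E_{p_i'}\operatorname{Var}(\varphi(Z)\mid X)\ \ge\ \tfrac12\,\mathbb E_{p}\operatorname{Var}(\varphi(Z)\mid X)\ \ge\ \tfrac{1-\kappa}2\operatorname{Var}_q\varphi\ \ge\ \tfrac{1-\kappa}3\operatorname{Var}_{q_i'}\varphi .
$$

So $T:L^2_0(q_i')\to L^2_0(p_i')$ has squared norm at most $\kappa'=1-(1-\kappa)/3<1$.

Since $f=T^{\otimes d}H$, it follows that $\|f_U\|^2\le(\kappa')^{|U|}\|H_U\|^2$, where $H_U$ are the components of $H$ under $\bigotimes_iq_i'$. The sum in (A.5) is thus at most $\sup_kk(\kappa')^k<\infty$. Combining this with (A.4),

$$
\mathbb E\big(f(x')-g(x)\big)^2\le C\|w\|_\infty .
$$

Together with (A.3) and $a''>a'$, this proves the lemma. ∎

### A.3 The lower bound in Theorem 3.2

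Let $\mathcal E_0$ be the set of all $u=(I-K)\psi$ with $\psi\in L_0^2(p)$ bounded and $\langle u,Lu\rangle<\zeta^2$. Since $I-K$ is invertible and bounded functions are dense, $\mathcal E_0$ is dense in $\mathcal E$.

Fix $u\in\mathcal E_0$ and any sequence of classifiers. Let $x'$ be the $(-2u)$-resampling of $x$. We have

$$
\langle 2u,L(2u)\rangle^{1/2}<2\zeta=\Phi^{-1}(1-\rho)-\Phi^{-1}(\rho).
$$

By Lemma A.2, the event $\{f(x)\ge1-\rho,\ f(x')\le\rho\}$ has vanishing probability when $x\sim P$. Changing the law of $x$ to $P_+$ multiplies the joint law of $(x,x')$ by $\frac{dP_+}{dP}(x)$. By Lemma A.1(a), the probability still vanishes.

Let $Q_u$ be the law of $x'$ when $x\sim P_+$. We have shown that $Q_u(f\le\rho)\le P_+(f<1-\rho)+o(1)$. By (A.1),

$$
\mathrm{PR}(h;\rho)\ \ge\ \pi\,Q_u(f\le\rho)+(1-\pi)\,P_-(f>\rho)-o(1). \tag{A.6}
$$

The law $Q_u$ is a product. With $\eta_i=2|w_i|\|u\|_\infty$, its $i$th density is

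$$
(1-\eta_i)(1+w_ims+r_i)+\eta_i-2w_iu .
$$

Hence $Q_u$ has direction $ms-2u$, while $P_-$ has direction $-ms$. The first two terms on the right of (A.6) sum to at least $\int\min(\pi\,dQ_u,(1-\pi)\,dP_-)$. Lemma A.1(d) now gives

$$
\liminf_{d\to\infty}\mathrm{PR}(h;\rho)\ge R(\|ms-u\|).
$$

Taking the supremum over $u\in\mathcal E_0$ proves the lower bound $R(M)$. ∎

### A.4 The upper bound in Theorem 3.2

If $m^2J\le\zeta^2$, then $M=0$ and a constant classifier suffices. Assume $m^2J>\zeta^2$.

Let $\nu$ be the spectral measure of $L$ at $s$. For $u_\lambda=m(I+\lambda L)^{-1}s$,

$$
\langle u_\lambda,Lu_\lambda\rangle=m^2\int\frac{t}{(1+\lambda t)^2}\,d\nu(t).
$$

This decreases continuously and strictly from $m^2J$ to $0$, so the required $\lambda$ exists and is unique.

Put $v=ms-u^\star=\lambda Lu^\star$. For $u\in\mathcal E$, Cauchy–Schwarz gives

$$
\langle v,u-u^\star\rangle=\lambda\big(\langle Lu^\star,u\rangle-\zeta^2\big)\le0 .
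$$

Thus $u^\star$ is the point of $\mathcal E$ nearest to $ms$, and $\|v\|=M$.

The function in (3.1) equals $\lambda T^*(I-K)^{-1}u^\star$. Consequently,

$$
T\varphi^\star=v,\qquad \beta^2:=\|\varphi^\star\|^2-\|T\varphi^\star\|^2=\lambda^2\zeta^2,\qquad \langle ms,v\rangle=M^2+\lambda\zeta^2=M^2+\zeta\beta .
$$

Write $\sum_iw_i\varphi^\star(z_i)=S(v)+\sum_iw_i\xi_i$, where $\xi_i=\varphi^\star(z_i)-v(x_i)$. Given $x$, the $\xi_i$ are independent and centered. Under $P$, the conditional variance of $\sum_iw_i\xi_i$ tends to $\beta^2>0$ in probability, by the weighted law of large numbers. For each $\eta>0$, the conditional Lindeberg sum has expectation at most $\mathbb E\big[\xi_1^2\,\mathbb 1(|\xi_1|>\eta/\|w\|_\infty)\big]\to0$. Hence, for $h^\star$,

$$
f(x)-\Phi\big((S(v)-c_\pi)/\beta\big)\to0
$$

in $P$-probability, and by Lemma A.1(a) also in $P_\pm$-probability.

By Lemma A.1(c), $S(v)$ converges in law under $P_\pm$ to $\mathcal N(\pm(M^2+\zeta\beta),M^2)$. These limits have no atoms, so (A.1) gives

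$$
\mathrm{PR}(h^\star;\rho)\to\pi\,\Phi(c_\pi/M-M)+(1-\pi)\,\Phi(-c_\pi/M-M)=R(M).\qquad∎
$$

## B Proofs concerning Gaussian mixtures

Here $p$ is the standard normal law, $\gamma=\Phi'$ is its density, $\bar\Phi=1-\Phi$, and $s(x)=x$. Assumption 1 holds because $e^{tx-t^2/2}=1+tx+O(t^2)$ in $L^2(p)$.

### B.1 The spectral gap and a variational formula

**Lemma B.1.** *If $\mathfrak r$ has a density bounded below by a positive constant on some interval, then $\kappa<1$.*

*Proof.* It suffices to find $c>0$ such that $\mathbb E\operatorname{Var}(\psi(X)\mid Z)\ge c\operatorname{Var}\psi(X)$ for all bounded $\psi$. The law $\mathfrak r$ is a mixture with a uniform component. Revealing the component can only decrease the expected conditional variance. After a translation, we may therefore assume that $\mathfrak r$ is uniform on $[-\epsilon,\epsilon]$.

For $t\in[0,\epsilon)$, consider the cells $U_k=[t+(k-1)\epsilon,\,t+k\epsilon)$, $k\in\mathbb Z$. Given $Z=t+k\epsilon$, the variable $X$ has law $p$ conditioned on $U_k\cup U_{k+1}$. Hence

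$$
\mathbb E\operatorname{Var}(\psi(X)\mid Z)=\frac1{2\epsilon}\int_0^\epsilon\sum_kp(U_k\cup U_{k+1})\operatorname{Var}(\psi\mid U_k\cup U_{k+1})\,dt .
$$

Fix $t$. Let $\nu_k=p(U_k)$, $n_k=\min(\nu_k,\nu_{k+1})$ and $a_k=\mathbb E[\psi\mid U_k]$. Subtract a constant from $\psi$ so that $a_0=0$. Put

$$
V=\sum_k\nu_k\operatorname{Var}(\psi\mid U_k),\qquad W=\sum_kn_k(a_{k+1}-a_k)^2 .
$$

By the law of total variance, the integrand is at least $2V+W/2$.

For $k\ge0$, we have $\sum_{j>k}\nu_j\le C_\epsilon n_k$, uniformly in $t$. For $k\ge1$, this follows from $\bar\Phi(x+\epsilon)\le e^{-\epsilon^2/2}\bar\Phi(x)$ for $x\ge0$. For $k=0$, it follows from $n_0\ge\epsilon\gamma(2\epsilon)$. Summation by parts and Cauchy–Schwarz give

$$
\Sigma:=\sum_{j\ge1}\nu_ja_j^2=\sum_{k\ge0}(a_{k+1}^2-a_k^2)\sum_{j>k}\nu_j\le2C_\epsilon\sqrt{W\Sigma}.
$$

So $\Sigma\le4C_\epsilon^2W$, and the same bound holds for the negative indices. Therefore $\operatorname{Var}\psi\le V+8C_\epsilon^2W$, uniformly in $t$. ∎

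For $\varphi\in L^2(q)$, put

$$
\beta(\varphi)^2=\mathbb E\operatorname{Var}(\varphi(Z)\mid X)=\langle\varphi,(I-T^*T)\varphi\rangle .
$$

On mean-zero functions, $L=T(I-T^*T)^{-1}T^*$. By Cauchy–Schwarz,

$$
\langle u,Lu\rangle=\sup_{0\ne\varphi\in L_0^2(q)}\frac{\langle u,T\varphi\rangle^2}{\beta(\varphi)^2}. \tag{B.1}
$$

If $T^*u\ne0$, the maximizers are exactly those $\varphi$ for which $(I-T^*T)\varphi$ is a multiple of $T^*u$.

Suppose $T\varphi=s$. Then (B.1) gives $\langle u,s\rangle\le\zeta\beta(\varphi)$ for every $u\in\mathcal E$. Also, $ts\in\mathcal E$ for $0\le t\le\zeta/\sqrt J$. Since $\|s\|=1$,

$$
(m-\zeta\beta(\varphi))_+\ \le\ M\ \le\ (m-\zeta/\sqrt J)_+\qquad\text{whenever }T\varphi=s . \tag{B.2}
$$

### B.2 Proof of Proposition 4.1

**The linear risk.** If $m>\zeta\tau$, the central limit theorem shows that $\operatorname{sign}(w^\top z-c_\pi/(m-\zeta\tau))$ has risk tending to $R(m-\zeta\tau)$. Otherwise, a constant classifier has risk $R(0)$.

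Conversely, take any sequence of rules $\operatorname{sign}(a^\top z-b)$ with $\|a\|_2=1$. Call a coordinate *heavy* if $|a_i|>\|\mu\|_\infty^{1/2}$, and *light* otherwise. Pass to a subsequence on which the norm of the light part of $a$ tends to some $\sigma\in[0,1]$. The heavy coordinates contribute at most $\|\mu\|_\infty^{1/2}$ to $a^\top\mu$, so $\limsup a^\top\mu\le\sigma m$.

Let

$$
t_-=\sup\{t:\mathbb P[a^\top\delta<t]\le\rho\},\qquad t_+=\inf\{t:\mathbb P[a^\top\delta>t]\le\rho\}.
$$

The interval $[t_-,t_+]$ contains $a^\top\delta$ with probability at least $1-2\rho$. The light part of $a^\top\delta$ converges in law to $\mathcal N(0,\sigma^2\tau^2)$ and is independent of the heavy part. Conditioning on the heavy part gives $\liminf(t_+-t_-)\ge2\zeta\sigma\tau$.

A positive example has zero loss only if $a^\top x\ge b-t_-$. A negative example has zero loss only if $a^\top x\le b-t_+$. The risk is therefore at least

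$$
\pi\Phi(b-t_--a^\top\mu)+(1-\pi)\Phi(t_+-b-a^\top\mu)\ \ge\ R\Big(\big(a^\top\mu-\tfrac{t_+-t_-}2\big)_+\Big).
$$

Its limit inferior is at least $R(\sigma(m-\zeta\tau)_+)\ge R((m-\zeta\tau)_+)$.

**Comparison with $M$.** The identity function $\iota(z)=z$ has $T\iota=s$ and $\beta(\iota)=\tau$. By (B.1), $J\ge1/\tau^2$. Equality holds exactly when $\iota-T^*s$ is a multiple of $T^*s$, that is, when $T^*s$ is proportional to $\iota$.

The density of $Z$ is $q(z)=\mathbb E\gamma(z-\delta)$, so $T^*s=-q'/q$. Equality thus holds exactly when $q$ is Gaussian. By characteristic functions, this is equivalent to $\mathfrak r$ being Gaussian. In that case, the two sides of (B.2) coincide for $\varphi=\iota$.

Now suppose $J>1/\tau^2$ and $M>0$. If $m<\zeta\tau$, the claimed inequality is immediate. If $m\ge\zeta\tau$, then $M\ge m-\zeta\tau$, because $\mathcal E\subseteq\{u:\langle u,s\rangle\le\zeta\tau\}$. Equality would force the nearest point of this halfspace, namely $\zeta\tau s$, to lie in $\mathcal E$. That means $\tau^2J\le1$, a contradiction. ∎

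### B.3 Proof of Proposition 4.2

**Lower bound on $M$.** The identity function has $\beta(\iota)=\epsilon/\sqrt3$.

Next, let $\varphi$ round its argument to the nearest multiple of $2\epsilon$. Given $x$, the variable $\varphi(x+\delta)$ is supported on the two multiples adjacent to $x$ and has mean $x$. This is the classical unbiasedness of dithered quantization (Gray and Stockham, 1993). Its variance is $t(2\epsilon-t)$, where $t\le|x|$ is the distance from $x$ to the nearest multiple. Hence $T\varphi=s$ and $\beta(\varphi)^2\le2\epsilon\,\mathbb E|X|\le1.6\,\epsilon$.

Applying (B.2) to these two functions proves the lower bound. By (B.2), the upper bound will follow from $J\le C/\min(\epsilon^2,\epsilon)$.

**Bounded $\epsilon$.** Put $\omega(\delta)=\epsilon^2-\delta^2$ and $\bar\omega(z)=\mathbb E[\omega(\delta)\mid Z=z]$. Given $Z=z$, the density of $\delta$ on $[-\epsilon,\epsilon]$ is proportional to $e^{z\delta-\delta^2/2}$. Therefore

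$$
\bar\omega(z)\ge\tfrac23\epsilon^2e^{-2\epsilon|z|-\epsilon^2/2},\qquad
|\bar\omega'(z)|=|\operatorname{Cov}(\omega(\delta),\delta\mid Z=z)|\le2\epsilon\,\bar\omega(z).
$$

The function $F(x,\delta)=\omega(\delta)/\bar\omega(x+\delta)$ vanishes at $\delta=\pm\epsilon$ and satisfies $\mathbb E[F\mid Z]=1$. Moreover,

$$
|\partial_\delta F|\le\big(3|\delta|/\epsilon^2+3\epsilon\big)\,e^{2\epsilon|x|+5\epsilon^2/2}.
$$

For smooth compactly supported $\varphi$, integrate by parts first in $x$ and then in $\delta$:

$$
\langle s,T\varphi\rangle=\mathbb E\varphi'(Z)=\mathbb E[F\varphi'(Z)]=-\mathbb E\big[\partial_\delta F\cdot(\varphi(Z)-T\varphi(X))\big].
$$

The last step also uses $\mathbb E[\partial_\delta F\mid X]=0$. Thus $|\langle s,T\varphi\rangle|\le\|\partial_\delta F\|_2\,\beta(\varphi)$, and this extends to $L^2(q)$ by density. By (B.1),

$$
\frac{\sqrt3}\epsilon\ \le\ \sqrt J\ \le\ \Big(\frac{\sqrt3}\epsilon+3\epsilon\Big)e^{5\epsilon^2/2}\,\big\|e^{2\epsilon|X|}\big\|_2 .
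$$

So $\epsilon^2J$ is bounded on every interval $(0,\epsilon_0]$ and tends to $3$ as $\epsilon\to0$.

**Large $\epsilon$.** Let $\epsilon\ge1$. For $\psi\in L^2_0(p)$, put $\Psi(t)=\int_t^\infty\psi\,dp$. Then

$$
\|T^*\psi\|^2=\frac1{2\epsilon}\int_{\mathbb R}\frac{(\Psi(z-\epsilon)-\Psi(z+\epsilon))^2}{\bar\Phi(z-\epsilon)-\bar\Phi(z+\epsilon)}\,dz . \tag{B.3}
$$

For $z\ge0$, we have $\bar\Phi(z+\epsilon)\le\frac12\bar\Phi(z-\epsilon)$. The integral over $z\ge0$ is therefore at most $8\int_{\mathbb R}\Psi^2/\bar\Phi\,dt$.

Hardy's inequality states that $\int_0^1\big(\frac1r\int_0^r\chi\big)^2dr\le4\int_0^1\chi^2$. In the variable $r=\bar\Phi(t)$, it reads $\int(\Psi/\bar\Phi)^2\,dp\le4\|\psi\|^2$. Since $\bar\Phi\le2\gamma$ on $[0,\infty)$,

$$
\int_0^\infty\Psi^2/\bar\Phi\,dt\le8\|\psi\|^2 .
$$

For $t\le0$, we have $\Psi(t)=-\int_{-\infty}^t\psi\,dp$ and $\bar\Phi(t)\ge\Phi(t)$, so reflection gives the same bound on $(-\infty,0]$. Reflection also handles $z\le0$ in (B.3). We conclude that $\kappa\le C/\epsilon$.

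Since $\|T^*s\|^2\le J\le\|T^*s\|^2/(1-\kappa)$, it remains to evaluate (B.3) for $\psi=s$, where $\Psi=\gamma$. By symmetry,

$$
\epsilon\,\|T^*s\|^2=\int_{-\epsilon}^\infty\frac{(\gamma(t)-\gamma(t+2\epsilon))^2}{\bar\Phi(t)-\bar\Phi(t+2\epsilon)}\,dt .
$$

The integrand is at most $2\gamma^2/\bar\Phi$, which is integrable. Dominated convergence gives $\epsilon J\to c_0$. Together with the bounded case, this proves $J\le C/\min(\epsilon^2,\epsilon)$ for all $\epsilon>0$. ∎

### B.4 Proof of Proposition 4.3

Note that $M(m,\rho')\ge M(m,\rho)>0$. Let $(\lambda_1,u_1)$ and $(\lambda_2,u_2)$ be the pairs $(\lambda,u^\star)$ at levels $\rho$ and $\rho'$. The two values of $\zeta$ differ, so $\lambda_1\ne\lambda_2$.

Suppose the claim fails. Then along a subsequence of dimensions, some classifiers attain both optimal limits. For each $j\in\{1,2\}$, choose a sequence converging to $u_j$ from the set $\mathcal E_0$ of the corresponding level. Let $\mathcal V$ be the countable set consisting of these sequences and $s,u_1,u_2$.

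By tightness, pass to a further subsequence on which, under $P$,

$$
\big(\mathbb 1[f\le\rho],\ \mathbb 1[f\le\rho'],\ (S(v))_{v\in\mathcal V}\big)\ \Rightarrow\ \big(Y_1,\ Y_2,\ (N(v))_{v\in\mathcal V}\big).
$$

Here $Y_1\le Y_2$ take values in $\{0,1\}$, and $N$ is a centered Gaussian process with covariance $\langle v,v'\rangle$. Extend $N$ linearly, and put $e(v)=\exp(N(v)-\|v\|^2/2)$.

Pass to the limit in (A.6), using Lemma A.1(a,b), and then let $u\to u_j$. This gives

$$
\mathbb E\big[\pi Y_j\,e(ms-2u_j)+(1-\pi)(1-Y_j)\,e(-ms)\big]\le R(\|ms-u_j\|).
$$

The right side equals $\mathbb E\min\{\pi e(ms-2u_j),(1-\pi)e(-ms)\}$. So $Y_j$ almost surely selects the smaller term. This means that

$$
Y_j=\mathbb 1[N(ms-u_j)<t_j]\quad\text{almost surely}
$$

for some finite $t_j$.

If $ms-u_1$ and $ms-u_2$ were linearly independent, the event $\{Y_1=1,Y_2=0\}$ would have positive probability. They are therefore proportional, so for some $a$,

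$$
L(I+\lambda_1L)^{-1}s=a\,L(I+\lambda_2L)^{-1}s .
$$

Multiplying by $(I+\lambda_1L)(I+\lambda_2L)$ gives

$$
(1-a)Ls+(\lambda_2-a\lambda_1)L^2s=0 .
$$

The coefficients do not both vanish, and $Ls\ne0$. Hence $L(Ls-ts)=0$ for some $t\ge0$.

Now $\ker L=\ker T^*$ is orthogonal to the range of $T$. That range contains both $s=T\iota$ and $Ls$. Therefore $Ls=ts$, and so $Ks=\frac t{1+t}s$. In particular, $s-Ks$ is a nonzero linear function.

On the other hand, $T^*s(z)=z-\mathbb E[\delta\mid Z=z]$, so $s-Ks=T\big(\mathbb E[\delta\mid Z=\cdot\,]\big)$. This is bounded because the noise is bounded, a contradiction. ∎

## C Learning theory proofs

*Proof of Proposition 4.5.* Given $\mu$, the label-signed training examples are i.i.d. $\mathcal N(\mu,I_d)$ and independent of the labels. The posterior of $\mu$ is thus $\mathcal N(\hat\mu,\sigma_n^2I_d)$, where $\sigma_n^2=(n+d/m^2)^{-1}$. Marginally, $\hat\mu\sim\mathcal N(0,(m^2/d-\sigma_n^2)I_d)$. Hence $\|\hat\mu\|_2\to m_\alpha$ and $\|\hat\mu\|_\infty\to0$ in probability.

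Given the training data, a test point with label $y$ has law $\mathcal N(y\hat\mu,(1+\sigma_n^2)I_d)$. Its Kullback–Leibler divergence from $\mathcal N(y\hat\mu,I_d)$ is $O(d\sigma_n^4)=O(1/d)$. For a fixed classifier, the probabilistically robust loss is a $\{0,1\}$-valued function of $(x,y)$. By Pinsker's inequality, the posterior expected risk of every classifier is within $O(d^{-1/2})$ of its risk in (2.1) with mean $\hat\mu$.

Theorem 3.2 holds along every deterministic sequence of means satisfying Assumption 2. The optimal posterior risk therefore converges in probability to $R(M(m_\alpha,\rho))$. So does the posterior risk of the rule (3.1) built from $\hat\mu$ and $m_\alpha$, or of the best constant rule if $M(m_\alpha,\rho)=0$. Bounded convergence gives the first claim.

Finally, $M(m_\alpha,\rho)>0$ exactly when $m_\alpha^2J>\zeta^2$. Solving this inequality for $\alpha$ gives the stated threshold. ∎
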